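# Kernel Matrix Completion Minimizes Volume: Recovering Analytic Manifolds from $d+1$ Entries per Column

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for high-rank matrix completion choose the missing entries so that the Gaussian kernel matrix of the columns is close to low rank. We prove that these methods recover the data, and we identify the quantity that they minimize. Suppose the columns lie on finitely many generic analytic manifolds of dimension $d$. We show that the kernel spectrum measures $d$-dimensional volume, and that every substantially wrong completion has more volume than the true one. Consequently, as the number $n$ of columns grows, minimizers of the Schatten-$p$, truncated and weighted objectives of Fan, Zhang, and Udell recover all but $o(n)$ columns from $d+1$ entries per column. With suitable parameters, the error is $\exp(-n^c)$ for any prescribed $c<1/d$. The number $d+1$ cannot be lowered. We assume no algebraic structure and no incoherence, and the entries need not be missing at random.

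## Introduction

High-rank matrix completion asks for the missing entries of a matrix $X\in\mathbb R^{m\times n}$ whose columns lie on a set of low dimension but span a large subspace. Let $\Omega_j\subseteq[m]$ be the observed rows of column $j$. A *completion* is a matrix $Y$ that agrees with $X$ on all observed entries. Let $\lambda_1(Y)\ge\dots\ge\lambda_n(Y)$ be the eigenvalues of its Gaussian (RBF) kernel matrix
$$[\mathcal K(Y)]_{jl}=\exp\big(-\|y_j-y_l\|^2/(2\sigma^2)\big).$$
Polynomial matrix completion (PMC), proposed by Fan, Zhang, and Udell (2020), minimizes over all completions one of
$$\mathcal R_1=\sum_i\lambda_i^{p/2},\qquad \mathcal R_2=\sum_{i>s}\lambda_i^{p/2},\qquad \mathcal R_3=\sum_i w_i\lambda_i^{p/2}.$$

These authors assume that the columns are images of a $d$-dimensional latent variable under an analytic map. They show that the true feature matrix is then approximately low-rank, and they explain the method as a search for the completion of least intrinsic dimension. Two gaps remain. First, recovery requires a converse, namely that every wrong completion has a larger objective. Second, dimension cannot provide this converse: filling the missing entries with zeros places the columns on finitely many coordinate projections of the manifold, and these also have dimension at most $d$.

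**Related work** Rank minimization in a feature space was developed by Ongie et al. (2017) and Fan and Chow (2018). The existing sample counts for it rest on degrees of freedom and are not proofs, as Ongie et al. (2021) point out. The latter paper is the closest rigorous work. It proves identifiability for a tensorized method on algebraic varieties, with a number of entries per column governed by the feature rank. For unions of $r$-dimensional subspaces, $r+1$ entries per column suffice for identifiability (Pimentel-Alarcón and Nowak 2016). Both results use an exact rank deficiency, which a Gaussian kernel matrix on distinct points never has.

For smooth manifolds, Xiang et al. (2021) obtain polynomial rates for nuclear norm penalization as both dimensions of the matrix grow. Goyens, Cartis, and Eftekhari (2021) prove convergence to critical points of a truncated kernel objective. Upper bounds on kernel spectra appear in Belkin (2018) and Altschuler and Parrilo (2023), and counting eigenvalues by volume goes back to Widom (1963) and Landau (1967). We know of no earlier recovery guarantee for Gaussian-kernel completion of manifold data.

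**Contributions** We prove 1) a sharp lower bound on the kernel spectrum that holds for all completions simultaneously; 2) a stability statement, by which only nearly correct completions approach this bound; and 3) recovery by all three PMC objectives from the optimal number of entries per column. The results are asymptotic in $n$, with $m$ and the manifolds fixed. They concern global and near-global minimizers, and we do not prove that any algorithm finds one.

**Notation**

| Symbol | Meaning |
|---|---|
| $y_T,\ f_T$ | restriction to the coordinates in $T\subseteq[m]$ |
| $J_T(z)$ | $\det(Df_T(z)^\top Df_T(z))^{1/2}$, with $J=J_{[m]}$ |
| $V$ | $\int_ZJ(z)\,dz$, the volume of the data manifolds |
| $\lvert E\rvert$ | cardinality or Lebesgue measure |
| $\kappa_d$ | volume of the unit ball of $\mathbb R^d$, divided by $(2\pi)^d$ |
| $q_T$ | $(\lvert T\rvert-d)/(m-d)$ |

## Minimum-Volume Completion

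We work with the following model.

**Assumption 1.** Let $d\ge1$ and $m\ge d+2$. The set $Z\subset\mathbb R^d$ is a finite union of disjoint closed cubes, the map $f$ is real-analytic near $Z$ with values in $\mathbb R^m$, and $x_j=f(z_j)$ with $z_j\in Z$.

Each cube gives one manifold. The manifolds may intersect, and we do not know which one contains a given column.

**Definition 1.** A point $z\in Z$ is *regular* if two conditions hold.

1. $J_I(z)\ne0$ for every set $I$ of $d$ coordinates.
2. Whenever $z^1=z,z^2,\dots,z^t\in Z$ are distinct and some $y\in\mathbb R^m$ agrees with each $f(z^k)$ on a set $T_k$ of more than $d$ coordinates,
$$\sum_{k=1}^t(|T_k|-d)\le\Big|\bigcup_{k=1}^tT_k\Big|-d.\tag{1}$$

The map $f$ is in *general position* if almost every point is regular.

Inequality (1) is an analogue of the generalized Singleton bound for list decoding (Shangguan and Tamo 2020). It holds for almost every map, in the sense of prevalence (Sauer, Yorke, and Casdagli 1991). All proofs are in the supplementary material.

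**Lemma 1.** Let $f_0$ be analytic near $Z$ and let $\alpha\ge m-d$. Then $f_0+g$ is in general position for almost every polynomial map $g$ of degree at most $\alpha$.

Our condition on the observations is deterministic.

**Assumption 2.** Partition $\mathbb R^d$ into grid *cells* of side $h=n^{-1/d+o(1)}$. Every cell contains at most $C_0nh^d$ latent points, where $C_0$ is constant. For every cell inside $Z$ and every set $S$ of $d+1$ rows, some $z_j$ in the cell has $S\subseteq\Omega_j$.

**Remark 1.** Suppose the pairs $(z_j,\Omega_j)$ are i.i.d., the density of $z_j$ lies between two positive constants on $Z$, and $\Pr(S\subseteq\Omega_j\mid z_j)\ge c>0$ for every such $S$. By Chernoff's bound, Assumption 2 holds almost surely for large $n$ with $h=(\log^2n/n)^{1/d}$. This covers $d+1$ uniformly chosen entries per column and any fixed sampling rate. It also allows the missingness to depend on the missing values.

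Fix exponents $0<b<a<1/d$ and set
$$\omega=n^a,\qquad L=n^b,\qquad \sigma=\sqrt L/\omega,\qquad \epsilon=\exp(-L/\log n).$$
We measure the numerical rank and the error of a completion by
$$N_Y(\tau)=\#\{i:\lambda_i(Y)\ge e^{-\tau^2L/2}\},$$
$$\operatorname{err}(Y)=\tfrac1n\,\#\{j:|\Omega_j|>d\text{ and }\|y_j-x_j\|_\infty>\epsilon\}.$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $f$ is in general position. Let $n\to\infty$.

(a) For each $\tau_0>0$, uniformly over $\tau_0\le\tau\le\log n$,
$$N_X(\tau)\le(V+o(1))\,\kappa_d(\tau\omega)^d.$$

(b) There is a function $\gamma$ on $[0,1]$, with $\gamma(0)=0$ and $\gamma(\eta)>0$ for $\eta>0$, such that the following holds. For fixed $\tau>0$ and $\eta\in[0,1]$, uniformly over all completions with $\operatorname{err}(Y)\ge\eta$,
$$N_Y(\tau)\ge(V+\gamma(\eta)-o(1))\,\kappa_d(\tau\omega)^d.$$

Thus the numerical rank of the true kernel matrix is proportional to volume, and a positive fraction of wrong columns increases it by a constant factor. Part (b) is the main result. It assumes no smoothness or boundedness of $Y$.

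The geometric reason is the following inequality.

**Lemma 2.** Let $z$ be regular. Let $\mathcal T$ be a family of subsets of $[m]$, each of size greater than $d$, such that every set of $d+1$ coordinates lies in a member of $\mathcal T$. Then
$$\sum_{T\in\mathcal T}q_TJ_T(z)\ge J(z),$$
with equality only if $\mathcal T=\{[m]\}$.

Informally, a completion splits into sheets. A sheet that is correct on the coordinates $T$ has volume at least $\int J_T$. One sheet may be correct on several sets $T$ at different latent points, but by (1) their weights $q_T$ sum to at most one. We may therefore charge $q_TJ_T$ to each of them, and Lemma 2 shows that the total charge is at least $V$. The proof of Theorem 1 turns this picture into a statement about the eigenvalues of an arbitrary point cloud.

## Recovery by the Relaxations of PMC

Theorem 1 applies to all three objectives.

**Theorem 2.** Under the hypotheses of Theorem 1, let $Y$ be a sequence of completions satisfying either of the following conditions.

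(i) $p\in(0,2]$ is fixed, $s=\lceil n^{ad}\rceil$, and $\mathcal R_2(Y)\le e^{o(L)}\,\mathcal R_2(X)$.

(ii) $p=n^{-b}$ and $\mathcal R(Y)\le(1+o(1))\,\mathcal R(X)$, where $\mathcal R$ is $\mathcal R_1$, or $\mathcal R_2$ with $s$ fixed, or $\mathcal R_3$ with $w_i=i/n$.

Then $\operatorname{err}(Y)\to0$. Moreover, for $p=n^{-b}$,
$$(\pi p\sigma^2)^{d/2}\inf_{\text{completions }Y}\operatorname{Tr}\big(\mathcal K(Y)^{p/2}\big)\longrightarrow V.$$

Since $X$ is itself a completion, every global minimizer satisfies the required inequality. If each column has at least $d+1$ observed entries, all but $o(n)$ columns are recovered to within $\exp(-n^b/\log n)$, and $b$ can be taken arbitrarily close to $1/d$.

**Remark 2.** Case (i) shows a benefit of truncation. It allows $p=1$, and it allows the objective to exceed its optimum by any polynomial factor. The case $p=2$ is the objective of Goyens, Cartis, and Eftekhari (2021). Case (ii) needs no knowledge of $d$ or $f$, because any $0<b<a<1/m$ is admissible.

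## Limits of Recovery on Multiple Manifolds

The following examples show that $d+1$ cannot be reduced and that general position cannot simply be dropped.

**Example 1.** Take the manifolds $\{(z,\mathbf 0)\}$ and $\{(z,\mathbf 1)\}$ with $z\in[0,1]^d$. Perturb them slightly into general position and sample them uniformly. Consider columns in which only the first $d$ rows are observed, chosen independently of their values. Outside a thin boundary layer, each has one candidate on each manifold. The two candidates are almost equally likely and differ by almost $1$ in every missing entry. Even a method that knows $f$ fails on about half of these columns.

**Example 2.** Take an analytic manifold in $[1,2]^m$ and its reflections under all even numbers of coordinate sign changes. Suppose every column misses an entry. Changing the sign of one missing entry per column gives data on the odd reflections, with the same observations. Hence, without a condition on $f$, even $m-1$ entries per column can be insufficient.

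## Conclusion

We showed that Gaussian-kernel rank minimization selects the completion of least volume. For generic analytic manifolds this is the true completion as soon as each column reveals $d+1$ entries, provided every pattern occurs throughout the manifolds. Our proof gives no useful bound on the required $n$ in terms of $m$, and it does not treat noise. Such bounds, and an algorithm that provably reaches the near-optimal values in Theorem 2, are left for future work.

## Supplementary Material

Constants $C,c>0$ may depend on the model and on fixed auxiliary parameters, but never on $n$ or $Y$. The same holds for the rate of each $o(\cdot)$ term. Throughout, $n$ is sufficiently large.

### Standard tools

Fix $\beta\in(b/a,1)$, so that $\omega^\beta/(L\log^2n)\to\infty$. Call a function *Gevrey* if $|\partial^\mu g|\le C^{|\mu|+1}(\mu!)^{1/\beta}$ on compact sets. We use these facts (Rodino 1993, Chapter 1):

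- The class contains analytic functions, cutoff functions and partitions of unity.
- It is closed under products and analytic changes of variables.
- A compactly supported member has Fourier transform at most $Ce^{-c|\xi|^\beta}$, with constants depending only on its support and derivative bounds.

Let $\mathcal A$ consist of the functions $H(y)=\int e^{\mathrm i\xi\cdot y}d\mu(\xi)$ on $\mathbb R^m$, where $\mu$ is a complex measure with $\int e^{c|\xi|^\beta}d|\mu|<\infty$ for some $c>0$. Since $|\xi|^\beta$ is subadditive, $\mathcal A$ is an algebra. It contains the constants and every compactly supported Gevrey function of a subset of the coordinates.

We also use two facts from Bierstone and Milman (1988). The closure of a bounded subanalytic null set is null. If $\Psi,\Phi\ge0$ are analytic near a compact subanalytic set, and $\Phi$ vanishes wherever $\Psi$ does on that set, then $\Psi\ge c\,\Phi^{\nu'}$ there for some $\nu'>0$. The second fact is the Łojasiewicz inequality.

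Finally, let $\xi\sim\mathcal N(0,\sigma^{-2}\mathbf I_m)$ and $e_\xi=(e^{\mathrm i\xi\cdot y_j})_j\in\mathbb C^n$. Then
$$\mathcal K(Y)=\mathbb E\,e_\xi e_\xi^*.\tag{2}$$

### General position

*Proof of Lemma 1.* If a family with $t>m-d+1$ violates (1), so do its first $m-d+1$ members. It therefore suffices to consider finitely many tuples $(T_1,\dots,T_t)$, all with $t\le m-d+1$. For a violating tuple,
$$e:=\sum_k|T_k|-\Big|\bigcup_kT_k\Big|>(t-1)d.$$

Fix $z^1$. The vector $y$ exists exactly when, for each $i$, the values $f_i(z^k)$ with $i\in T_k$ coincide. These are $e$ equations. Polynomials of degree $t-1\le\alpha$ interpolate arbitrary values at $t$ distinct points, so the equations are independent affine conditions on $g$.

The solutions $(g,z^2,\dots,z^t)$, with distinct points near $Z$, thus form a manifold of codimension $e>(t-1)d$. Its dimension is smaller than that of the space of maps $g$, so its projection to that space is null. Also, $\det Df_I(z^1)$ is a nonzero polynomial in $g$. Hence each $z^1$ is regular for almost every $g$, and Fubini's theorem completes the proof. ∎

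By the same reduction to finitely many tuples, the irregular points form a bounded subanalytic set. In general position its closure is null, so the regular points contain an open subset of $Z$ of full measure.

*Proof of Lemma 2.* Fix a set $I$ of $d$ coordinates. Every $i\notin I$ belongs to a member of $\mathcal T$ that contains $I$, so $\sum_{T\supseteq I}q_T\ge1$. By the Cauchy–Binet formula, $J_T^2=\sum_{I\subseteq T}J_I^2$. Therefore
$$J\sum_Tq_TJ_T\ge\sum_Tq_TJ_T^2=\sum_IJ_I^2\sum_{T\supseteq I}q_T\ge J^2.$$
If some $T\ne[m]$ occurs, then $0<J_T<J$ and the first inequality is strict. ∎

Let $\Delta(z)$ be the minimum of $\sum_Tq_TJ_T(z)-J(z)$ over the finitely many families $\mathcal T\neq\{[m]\}$ allowed in Lemma 2. It is continuous and positive almost everywhere. Define
$$\gamma(\eta)=\inf\Big\{\int_F\Delta:\ F\subseteq Z,\ |F|\ge\frac{\eta}{2C_0}\Big\}.$$
Assumption 2 implies $C_0|Z|\ge1$, so $\gamma$ is finite. It is positive for $\eta>0$.

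**Lemma 3.** Let $Z_1$ be a finite union of closed cubes of regular points. There is $\nu\ge1$ such that the following holds for all small $\theta>0$. If $z^1,\dots,z^t\in Z_1$ are pairwise at least $\theta$ apart, $|T_k|>d$, and some $y$ satisfies $\|(y-f(z^k))_{T_k}\|_\infty\le\theta^\nu$ for all $k$, then (1) holds.

*Proof.* As above, it suffices to exclude finitely many violating tuples with $t\le m$. For one of them, define on $Z_1^t$
$$\Psi=\sum_{k<l}\ \sum_{i\in T_k\cap T_l}\big(f_i(z^k)-f_i(z^l)\big)^2,\qquad \Phi=\prod_{k<l}\|z^k-z^l\|^2.$$
By regularity, $\Psi=0$ implies $\Phi=0$. Hence $\Psi\ge c\,\Phi^{\nu'}$. The hypotheses give $\Psi\le C\theta^{2\nu}$ and $\Phi\ge\theta^{m^2}$, which is impossible for $\nu>m^2\nu'$ and small $\theta$. ∎

### Independent columns

For $v\in\mathbb C^n$ write
$$\hat v(\xi)=\sum_jv_je^{\mathrm i\xi\cdot y_j},\qquad \|v\|_\rho=\sup_{|\xi|\le\rho}|\hat v(\xi)|.$$
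A set $\mathcal I$ of columns is *$(\rho,\Gamma)$-independent* if $\max_j|v_j|\le\Gamma\|v\|_\rho$ for every $v$ supported on $\mathcal I$.

**Lemma 4.** If a nonempty set $\mathcal I$ is $(\rho,\Gamma)$-independent, then
$$\lambda_{|\mathcal I|}(Y)\ge c\,\sigma^mn^{-1}\Gamma^{-2}e^{-\sigma^2(\rho+1)^2/2}.$$

*Proof.* Let $v$ be supported on $\mathcal I$, with largest entry $v_l$ in modulus. Multiply each $v_j$ by the average of $e^{\mathrm i\xi'\cdot(y_j-y_l)}$ over $|\xi'|\le1$. This leaves $v_l$ unchanged. Applying independence to the new vector, and then Cauchy–Schwarz, gives
$$\frac{\|v\|_2^2}{n}\le|v_l|^2\le C\Gamma^2\int_{|\xi|\le\rho+1}|\hat v(\xi)|^2d\xi.$$
By (2), $v^*\mathcal K(Y)v=\mathbb E|\hat v(\xi)|^2$. The Gaussian density is at least $c\,\sigma^me^{-\sigma^2(\rho+1)^2/2}$ on this ball. The claim follows from the Courant–Fischer theorem. ∎

The next lemma combines Landau's (1967) trace argument with maximal-volume selection (Goreinov and Tyrtyshnikov 2001).

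**Lemma 5.** Let $Z_0$ be a compact set of regular interior points of $Z$, and let $0<\delta<1$. There is $r_0>0$ with the following property. Let $|T|>d$, let $\rho$ be a fixed positive multiple of $\omega$, and let $E$ be a union of cells in a ball of radius $r_0$ centered in $Z_0$. Suppose each cell of $E$ contains the latent point of a designated column satisfying $\|(y_j-x_j)_T\|_\infty\le1/n$. Then the designated columns contain a $(\rho,n)$-independent set of size at least
$$\kappa_d\rho^d\Big((1-\delta)\int_EJ_T-o(1)\Big).$$

*Proof.* Let $z_0$ be the center of the ball, and let the columns of $U$ be an orthonormal basis of the range of $Df_T(z_0)$. Put $u(z)=U^\top f_T(z)$, so that $|\det Du(z_0)|=J_T(z_0)$. By compactness we can choose $r_0$, uniformly in $z_0$ and $T$, so that on the ball:

- $u$ is injective;
- $|\det Du|\ge(1-\delta)J_T$;
- the image of $u$ lies in a cube of side $2\pi$.

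Let $M$ be the number of points $\zeta\in\mathbb Z^d$ with $|\zeta|\le\rho$. Indexing by these points, define unit vectors $e(u)=M^{-1/2}(e^{\mathrm i\zeta\cdot u})_\zeta$. They satisfy $\|e(u)-e(u')\|\le\rho\|u-u'\|$. Put
$$G=\frac{M}{(2\pi)^d}\int_{u(E)}e(u)e(u)^*\,du.$$
The same expression over the full cube is the identity, so the eigenvalues of $G$ lie in $[0,1]$. Also,
$$\operatorname{Tr}G=\frac{M|u(E)|}{(2\pi)^d}\ge(1-o(1))\,\kappa_d\rho^d(1-\delta)\int_EJ_T.$$

For designated columns set $u_j=U^\top(y_j)_T$. Choose a subset $\mathcal I$ maximizing $n^{2|\mathcal I|}$ times the Gram determinant of $(e(u_j))_{j\in\mathcal I}$, and let $W$ be the span of these vectors.

Removing a vector cannot increase this quantity, so each chosen vector is at distance at least $1/n$ from the span of the others. Hence, for $v$ supported on $\mathcal I$,
$$\max_j|v_j|\le n\Big\|\sum_jv_je(u_j)\Big\|\le n\|v\|_\rho.$$
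The last step uses the frequencies $U\zeta$, extended by zero outside $T$. Thus $\mathcal I$ is $(\rho,n)$-independent.

Adding a vector cannot increase the quantity either, so every designated $e(u_j)$ is within $1/n$ of $W$. Consequently, for $u\in u(E)$, the vector $e(u)$ is within $1/n+C\rho(h+1/n)=o(1)$ of $W$. Splitting the trace between $W$ and $W^\perp$ gives $\operatorname{Tr}G\le|\mathcal I|+o(M)$. ∎

### Proof of Theorem 1(b)

Fix a small $\delta>0$ with $\delta<\tau/4$, and with $\delta<\eta/(8C_0)$ if $\eta>0$. Put $\rho=(\tau-2\delta)\omega$. We will divide selected columns into classes, find an independent set in each class, and show that the union remains independent.

**Step 1: probe functions.** Choose finite unions of closed cubes $Z_0$ and $Z_1$ such that $Z_1$ consists of regular points, $Z_0\subset\operatorname{int}Z_1$, and $|Z\setminus Z_0|<\delta$. Take $\nu$ from Lemma 3 and $r_0$ from Lemma 5.

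Cover $Z_0$ by finitely many balls $Q$ of radius $r\le r_0/8$ centered in $Z_0$. Let $Q^+$ be the concentric open ball of radius $2r$. For small $r$ we have $Q^+\subset Z_1$, and each $f_I$ with $|I|=d$ has an analytic inverse $\varphi_{Q,I}:f_I(Q^+)\to Q^+$. Choose a Gevrey cutoff $0\le\chi_{Q,I}\le1$ that equals $1$ on $f_I(Q)$ and has compact support in $f_I(Q^+)$.

Let $B=\max_Z\|f\|_\infty$, and let $0\le\psi\le1$ be a compactly supported Gevrey function equal to $1$ on $[-B-1,B+1]$. Define
$$D(t,t')=\psi(t)(t-t')^2+1-\psi(t).$$
For all real $t$ and all $|t'|\le B$,
$$\min\{1,(t-t')^2\}\le D(t,t')\le(t-t')^2.\tag{3}$$

The *probes* are the functions $\chi_{Q,I}(y_I)$ and, for $i\notin I$,
$$g_{Q,I,i}(y)=\chi_{Q,I}(y_I)\,D\big(y_i,\ f_i(\varphi_{Q,I}(y_I))\big),$$
extended by zero off the support of the cutoff. They are nonnegative, belong to $\mathcal A$, and do not depend on $n$ or $Y$. Let $P$ be their number and set
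$$A=\max\{2\nu+1,\ (P+4)2^P+1\}.$$

**Step 2: selected columns and a gap.** Consider the cells contained in $Z_0$. For each such cell and each set $S$ of $d+1$ rows, select a column that maximizes $\|y_j-x_j\|_\infty$ among those with $z_j$ in the cell and $S\subseteq\Omega_j$. Such a column exists by Assumption 2.

The probes take at most $P\binom m{d+1}$ values on the selected columns of one cell. The intervals $(\epsilon^{A^{l+1}},\epsilon^{A^l}]$, $l\ge1$, are disjoint. Hence, for some $l\le\lceil P\binom m{d+1}|Z|/\delta\rceil$, the cells having a value in the $l$-th interval have total measure at most $\delta$. Discard those cells and their selected columns. The union $Z_*$ of the remaining cells satisfies $|Z\setminus Z_*|\le3\delta$.

Put $\theta=\epsilon^{A^l}$. Since $l$ is bounded,
$$\theta\le\epsilon\le1/n,\qquad\log(1/\theta)=o(L).\tag{4}$$
At every remaining selected column, each probe is either *large*, meaning greater than $\theta$, or *small*, meaning at most $\theta^A$. Put two such columns in the same *class* if they have the same small probes. There are at most $2^P$ classes.

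**Step 3: agreement sets.** For each selected column $j$, choose a ball $Q_j\ni z_j$ and a set $I_j\subset\Omega_j$ of size $d$. Then $\chi_{Q_j,I_j}$ equals $1$ at $y_j$, and $\varphi_{Q_j,I_j}((y_j)_{I_j})=z_j$. Define
$$T_j=I_j\cup\{i\notin I_j:\ g_{Q_j,I_j,i}(y_j)\text{ is small}\}.$$
By (3),
$$\Omega_j\subseteq T_j,\qquad\|(y_j-x_j)_{T_j}\|_\infty\le\theta^{A/2}\le\epsilon.\tag{5}$$

*Claim.* Within one class, the distinct sets $T$ that occur as some $T_j$ satisfy $\sum_Tq_T\le1$. Moreover, $T_j=T_{j'}$ implies $\|z_j-z_{j'}\|\le7r$.

To prove this, fix one column $y$ of the class. For every $j$ in the class, $\chi_{Q_j,I_j}$ is large at $y_j$, hence also at $y$. So the point $\hat z_j=\varphi_{Q_j,I_j}(y_{I_j})\in Q_j^+$ is defined. The probes $g_{Q_j,I_j,i}$ have the same status at $y$ as at $y_j$, and the cutoff at $y$ lies in $(\theta,1]$. Thus (3) gives
$$|y_i-f_i(\hat z_j)|\le\theta^{(A-1)/2}\le\theta^\nu\quad\text{for }i\in T_j,$$
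$$|y_i-f_i(\hat z_j)|>\theta^{1/2}\quad\text{for }i\notin T_j.$$

If $T_j\ne T_{j'}$, a coordinate in their symmetric difference satisfies $|f_i(\hat z_j)-f_i(\hat z_{j'})|\ge\theta^{1/2}/2$. Since $f$ is Lipschitz on $Z$, this implies $\|\hat z_j-\hat z_{j'}\|\ge\theta$. Apply Lemma 3 to one representative of each distinct set. It gives $\sum_T(|T|-d)\le m-d$, which is the first assertion.

If $T_j=T_{j'}=T$ and $\|\hat z_j-\hat z_{j'}\|\ge\theta$, Lemma 3 would give $2(|T|-d)\le|T|-d$, which is false. Therefore $\|z_j-z_{j'}\|\le3r+\theta+3r\le7r$. This proves the claim.

**Step 4: counting.** For class $k$ and a set $T$, let $E_{k,T}$ be the union of the cells containing a selected column of that class with $T_j=T$. By the claim, a nonempty $E_{k,T}$ lies in a ball of radius $8r$ centered in $Z_0$. By (4) and (5), Lemma 5 applies to it.

In each class use the set $T$ that maximizes $\int_{E_{k,T}}J_T$. Since $\sum_Tq_T\le1$, this maximum is at least the corresponding weighted sum. We obtain a $(\rho,n)$-independent subset $\mathcal I_k$ of class $k$ with
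$$|\mathcal I_k|\ge\kappa_d\rho^d\Big((1-\delta)\sum_Tq_T\int_{E_{k,T}}J_T-o(1)\Big).$$

For $z\in Z_*$, let $\mathcal T(z)$ be the family of sets $T_j$ of the selected columns in the cell of $z$. By the selection and (5), every set of $d+1$ coordinates lies in a member of $\mathcal T(z)$. Let $F$ be the union of the cells with $\mathcal T(z)\ne\{[m]\}$. Lemma 2 gives
$$\sum_k\sum_Tq_T\int_{E_{k,T}}J_T\ \ge\ \int_{Z_*}\sum_{T\in\mathcal T(z)}q_TJ_T(z)\,dz\ \ge\ \int_{Z_*}J+\int_F\Delta.$$

Suppose a column counted by $\operatorname{err}(Y)$ has its latent point in $Z_*$. Some selected column in the same cell then has error greater than $\epsilon$. By (5), its agreement set is not $[m]$, so that cell lies in $F$.

The cells that meet $Z$ but are not part of $Z_*$ have total measure at most $4\delta$. Assumption 2 therefore gives $\eta\le C_0(|F|+4\delta)$, and so $|F|\ge\eta/(2C_0)$. For the disjoint union $\mathcal I=\bigcup_k\mathcal I_k$ we conclude that
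$$|\mathcal I|\ge\kappa_d\rho^d\Big((1-\delta)\big(V+\gamma(\eta)-3\delta\max_ZJ\big)-o(1)\Big).\tag{6}$$

**Step 5: joining the classes.** We show that $\mathcal I$ is $(\rho+\delta\omega,\theta^{-A})$-independent.

Number the classes $1,2,\dots$ in nondecreasing order of their number of small probes. Let $H_k\in\mathcal A$ be the product of the probes that are large on class $k$. Then $H_k\ge\theta^P$ on class $k$. On every later class at least one of its factors is small, so $H_k\le C\theta^A$ there.

Let $v$ be supported on $\mathcal I$ with $\max_j|v_j|=1$. Put
$$M_0=\|v\|_{\rho+\delta\omega}+\theta^A,\qquad M_k=\max_{j\in\mathcal I_k}|v_j|,$$
with $M_k=0$ if $\mathcal I_k$ is empty. Write $H_k(y)=\int e^{\mathrm i\xi'\cdot y}d\mu(\xi')$. The transform of the vector $(H_k(y_j)v_j)_j$ is $\int\hat v(\xi+\xi')\,d\mu(\xi')$. Splitting this integral at $|\xi'|=\delta\omega$ gives
$$\big\|(H_k(y_j)v_j)_j\big\|_\rho\le C\|v\|_{\rho+\delta\omega}+Cne^{-c(\delta\omega)^\beta}\le CnM_0.$$
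The last inequality uses (4) and $\omega^\beta\ge L$.

Deleting the entries in later classes changes the left side by at most $Cn\theta^A$. Deleting those in earlier classes changes it by at most $Cn(M_1+\dots+M_{k-1})$. The independence of $\mathcal I_k$ now yields
$$\theta^PM_k\le Cn^2(M_0+\dots+M_{k-1})\le\theta^{-3}(M_0+\dots+M_{k-1}).$$
The partial sums thus grow by a factor of at most $\theta^{-P-4}$ at each of at most $2^P$ steps. Some $M_k$ with $k\ge1$ equals $1$, so
$$M_0\ge\theta^{(P+4)2^P}\ge\theta^{A-1}\ge2\theta^A.$$
Hence $\|v\|_{\rho+\delta\omega}\ge\theta^A$, as required.

**Step 6: conclusion.** We have $\rho+\delta\omega=(\tau-\delta)\omega$, $\sigma^2\omega^2=L$ and $\log n=o(L)$. Lemma 4 and (4) give
$$\lambda_{|\mathcal I|}(Y)\ge\exp\big(-(\tau-\delta)^2L/2-o(L)\big)\ge e^{-\tau^2L/2}.$$
Thus $N_Y(\tau)\ge|\mathcal I|$. Use (6), let $n\to\infty$, and then let $\delta\to0$. ∎

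### Proof of Theorem 1(a)

Fix a small $\delta>0$ and put $\rho=(1+\delta)\tau\omega$. Subdivide $Z$ into small cubes $Q$ with centers $z_Q$, and let $Q^+$ be $Q$ dilated by $1+\delta$ about its center. Take the cubes so small that $f$ is analytic near $Q^+$ and $\|Df-Df(z_Q)\|\le\delta$ on $Q^+$. Let $\chi_Q$ be a Gevrey cutoff equal to $1$ on $Q$ and supported in the interior of $Q^+$.

For $|\xi|\le\rho$, expand $\chi_Q(z)e^{\mathrm i\xi\cdot f(z)}$ in a Fourier series on $Q^+$. The frequencies $\zeta$ form a lattice of density $|Q^+|/(2\pi)^d$. Keep those within distance $2\delta\rho$ of the ellipsoid
$$\{Df(z_Q)^\top\xi':|\xi'|\le\rho\}.$$
This ellipsoid has volume $(2\pi)^d\kappa_d\rho^dJ(z_Q)$. The total number of retained frequencies, summed over $Q$, is therefore at most
$$(V+O(\delta)+o(1))\,\kappa_d(\tau\omega)^d,\tag{7}$$
where the constant in $O(\delta)$ depends only on $f$ and $Z$.

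For a discarded $\zeta$, put $R=\rho+|\zeta|$ and $\Theta(z)=(\xi\cdot f(z)-\zeta\cdot z)/R$. Then $\|\nabla\Theta\|\ge c$ on $Q^+$, and these phases have uniformly bounded holomorphic extensions to a fixed neighborhood of $Q^+$.

Take a sufficiently fine fixed Gevrey partition of unity. On each piece some partial derivative of $\Theta$ is bounded away from zero, so $\Theta$ can replace the corresponding coordinate. After this analytic change of variables, the contribution to $\int\chi_Qe^{\mathrm iR\Theta}$ is a Fourier transform, at frequency $R$, of a function with uniform Gevrey bounds. Each discarded coefficient is thus at most $Ce^{-cR^\beta}$, and their sum is at most $Ce^{-c\rho^\beta}$.

Assign each column to a cube $Q$ containing its latent point. For each $Q$ and each retained $\zeta$, form the vector with entries $e^{\mathrm i\zeta\cdot z_j}$ on the columns assigned to $Q$ and zeros elsewhere. Let $W$ be the span of these vectors. Its dimension is bounded by (7), and for $Y=X$,
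$$\operatorname{dist}(e_\xi,W)^2\le Cne^{-c\rho^\beta}\qquad(|\xi|\le\rho).$$

The Gaussian vector in (2) satisfies $\Pr(|\xi|>\rho)\le Ce^{-\sigma^2\rho^2/(2(1+\delta))}$. Hence
$$\lambda_{\dim W+1}(X)\le\mathbb E\operatorname{dist}(e_\xi,W)^2\le Cne^{-c\rho^\beta}+Cne^{-(1+\delta)\tau^2L/2}.$$
By the choice of $\beta$, the right side is less than $e^{-\tau^2L/2}$, uniformly for $\tau_0\le\tau\le\log n$. Thus $N_X(\tau)\le\dim W$. Let $n\to\infty$ and then $\delta\to0$. ∎

### Proof of Theorem 2

Suppose $\operatorname{err}(Y)\ge\eta>0$ along a subsequence, and write $\gamma=\gamma(\eta)$.

*Case (i).* Choose $0<\tau_1<\tau_2$ with
$$\kappa_dV\tau_2^d<1<\kappa_d(V+\gamma)\tau_1^d.$$
Since $s=\lceil\omega^d\rceil$, Theorem 1 gives $N_X(\tau_2)\le s<N_Y(\tau_1)$. Therefore
$$\mathcal R_2(X)\le ne^{-p\tau_2^2L/4},\qquad\mathcal R_2(Y)\ge e^{-p\tau_1^2L/4}.$$
It follows that $\mathcal R_2(Y)\ge e^{cL}\mathcal R_2(X)$, contradicting (i).

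*Case (ii).* Write the objective as $\sum_iw_i\lambda_i^{p/2}$ and put $\bar w(N)=\sum_{i\le N}w_i$. As $N\to\infty$, we have $\bar w(N)\sim w_*N^k$. Here $(w_*,k)=(1,1)$ for $\mathcal R_1$ and $\mathcal R_2$, and $(w_*,k)=(1/(2n),2)$ for $\mathcal R_3$. Now
$$\mathcal R(Y)=\int_0^\infty\bar w\big(\#\{i:\lambda_i(Y)^{p/2}\ge t\}\big)\,dt.$$
Since $p=1/L$, the substitution $t=e^{-\tau^2/4}$ turns the part $t\le1$ into
$$\int_0^\infty\bar w(N_Y(\tau))\,\frac\tau2e^{-\tau^2/4}\,d\tau.$$
Define
$$B_n=w_*\int_0^\infty\big(\kappa_d(\tau\omega)^d\big)^k\,\frac\tau2e^{-\tau^2/4}\,d\tau.$$
Theorem 1(b) and Fatou's lemma give $\mathcal R(Y)\ge((V+\gamma)^k-o(1))B_n$.

For $X$, the four ranges contribute as follows.

- The range $t>1$ contributes at most $(n^{p/2}-1)\,\bar w(N_X(1))=o(B_n)$.
- The range $\tau>\log n$ contributes at most $\bar w(n)e^{-(\log n)^2/4}=o(B_n)$.
- The range $\tau_0\le\tau\le\log n$ contributes at most $(V^k+o(1))B_n$, by Theorem 1(a).
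- The range $\tau<\tau_0$ contributes at most $\bar w(N_X(\tau_0))$, an arbitrarily small multiple of $B_n$ when $\tau_0$ is small.

Hence $\mathcal R(X)\le(V^k+o(1))B_n$, contradicting (ii).

Finally, for $\mathcal R_1$ the same bounds with $\eta=0$ show that $\inf_Y\mathcal R_1(Y)=(V+o(1))B_n$. In this case
$$B_n=\kappa_d\,\omega^d\,2^d\,\Gamma(d/2+1)=\pi^{-d/2}\omega^d=(\pi p\sigma^2)^{-d/2}.\qquad∎$$
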